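# A SHORT PROOF FOR THE SHRINKING PROJECTION METHOD WITH NONSUMMABLE ERRORS IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Kimura's theorem on the shrinking projection method with nonsummable errors, for a proper lower semicontinuous convex function that attains its minimum on a Hilbert space. The proof evaluates one inequality at a weak cluster point of the iterates, and needs neither Mosco convergence nor an auxiliary sequence of exact projections. One constant in the theorem must be corrected. If $\delta_0$ is the upper limit of the errors, the asymptotic residual bound is printed as $\delta_0$, whereas the original proof gives $2\delta_0$. Our short proof also gives $2\delta_0$, together with all the other assertions. A separate argument shows that the printed bound is false in general and that the optimal bound is $\sqrt2\,\delta_0$.

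*2020 Mathematics Subject Classification.* 47H09, 47J25, 90C25.
*Key words and phrases.* Shrinking projection method, resolvent, nonsummable errors, weak cluster point.

## 1. Introduction

Let $f$ be a proper lower semicontinuous convex function from a real Hilbert space $H$ into $]-\infty,+\infty]$, and suppose that we wish to find a point of $\operatorname{argmin}_H f$. For each $\rho>0$, these points are exactly the fixed points of the resolvent

$$J_\rho x=\operatorname*{argmin}_{y\in H}\Big(\rho f(y)+\frac12\|y-x\|^2\Big).$$

Iterating resolvents is the proximal point algorithm of Martinet [10] and Rockafellar [12], which in general converges only weakly. The shrinking projection method of Takahashi, Takeuchi, and Kubota [14] achieves strong convergence by projecting a fixed anchor onto a decreasing sequence of closed convex sets.

Kimura [7] allowed these projections to be computed with errors that need not be summable. Ibaraki [5] applied this idea to zeros of monotone operators, and Ibaraki and Saejung [6] to cutter type mappings in Banach spaces. For convex minimization, the following was proved in [8].

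**Theorem 1.1** (Kimura [8, Theorem 3.1], with the residual bound obtained in its proof). *Let $H$ be a real Hilbert space and let $f:H\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, with $S=\operatorname{argmin}_H f\ne\emptyset$. Suppose that $\delta_n\ge0$ and $\inf_n\rho_n>0$, and put $\delta_0=\limsup_n\delta_n$ and $\rho_0=\liminf_n\rho_n$. Fix $u\in H$, set $C_1=H$, and for $n=1,2,\dots$ choose*

$$
\begin{aligned}
&x_n\in C_n\quad\text{with}\quad\|u-x_n\|^2\le d(u,C_n)^2+\delta_n^2,\\
&C_{n+1}=\{z\in C_n:\|J_{\rho_n}x_n-z\|\le\|x_n-z\|\}.
\end{aligned}
\tag{1.1}
$$

*Then $\limsup_n\|J_{\rho_n}x_n-x_n\|\le2\delta_0$ and*

$$\limsup_{n\to\infty}f(J_{\rho_n}x_n)-\min_Hf\le\frac{4\delta_0(2d(u,S)+\delta_0)}{\rho_0}.$$

*If $\delta_0=0$, then $\{x_n\}$ converges strongly to the point $P_Su$ of $S$ nearest to $u$.*

The theorem has no content when $\delta_0=+\infty$, so we assume throughout that $\delta_0$ is finite. When $\rho_0=+\infty$, the quotient is read as $0$.

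The statement printed in [8] has $\delta_0$ in place of $2\delta_0$ in the first estimate. That version cannot be proved, since Example 4.1 below contradicts it.

The proof in [8] introduces the exact projections $p_n=P_{C_n}u$. As in Kimura and Takahashi [9], their convergence is deduced from the Mosco convergence of $\{C_n\}$ and a theorem of Tsukada [15]. A convexity argument then bounds $\|x_n-p_n\|$, and the residual is estimated through $p_n$ and $p_{n+1}$.

In this note we dispense with all of these steps. Every weak cluster point of $\{x_n\}$ lies in every $C_n$, so it can be tested in both lines of (1.1), and this gives the residual bound at once. Section 3 proves Theorem 1.1 in this way. Section 4, which that proof does not need, shows that the best constant in the first estimate is $\sqrt2$.

Combining weak cluster points with a bound on the distance to the anchor is a classical device for exact projections. It belongs to the analysis of Haugazeau's method [4] and its descendants; see Solodov and Svaiter [13], Bauschke and Combettes [1, Theorem 3.5], and Martinez-Yanes and Xu [11]. It also underlies the usual proof of Tsukada's theorem. Chancelier [3] used it for the exact shrinking projection method, after first showing by a comparison of consecutive projections that the residuals vanish. Here we apply the device directly to the inexact iterates, so that the residual estimate is its conclusion rather than a prerequisite.

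## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence in $H$. Every bounded sequence in $H$ has a weakly convergent subsequence. A nonempty closed convex set $K\subset H$ is weakly closed and contains a unique point $P_Ku$ nearest to a given $u\in H$. We put $d(u,K)=\|u-P_Ku\|$.

Let $f$ be proper, lower semicontinuous, and convex. Its sublevel sets, including $S=\operatorname{argmin}_Hf$, are closed and convex. In particular, $f$ is weakly lower semicontinuous. For $\rho>0$, the resolvent $J_\rho$ is single-valued and defined on all of $H$. See [2] for these facts.

We use the standard resolvent inequality: if $y=J_\rho x$ and $f(z)<+\infty$, then

$$\rho\,(f(y)-f(z))\le\langle x-y,\,y-z\rangle.\tag{2.1}$$

To verify it, compare $y$ with $y+\tau(z-y)$, $0<\tau<1$, in the definition of $J_\rho x$. Convexity of $f$ gives (2.1) with the additional term $\frac\tau2\|z-y\|^2$ on the right, and we let $\tau\downarrow0$.

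For $z\in S$, the inner product in (2.1) is therefore nonnegative, and expanding $\|(x-y)+(y-z)\|^2$ gives

$$\|J_\rho x-z\|\le\|x-z\|\qquad(z\in S).\tag{2.2}$$

## 3. Approximating a minimizer by way of weak cluster points

We now prove Theorem 1.1, with $2$ in place of $4$ in the estimate of the function values.

**Theorem 3.1.** *Under the assumptions of Theorem 1.1, the scheme (1.1) is well defined, and every sequence $\{x_n\}$ it generates satisfies*

$$\limsup_{n\to\infty}\|J_{\rho_n}x_n-x_n\|\le2\delta_0$$

*and*

$$\limsup_{n\to\infty}f(J_{\rho_n}x_n)-\min_Hf\le\frac{2\delta_0(2d(u,S)+\delta_0)}{\rho_0}.$$

*If $\delta_0=0$, then $x_n\to P_Su$.*

*Proof.* The inequality defining $C_{n+1}$ is affine in $z$ after squaring, and it holds on $S$ by (2.2). By induction, each $C_n$ is a closed convex set containing $S$, so $x_n$ can always be chosen.

Put $y_n=J_{\rho_n}x_n$, $p=P_Su$, $d=\|u-p\|$, and $C=\bigcap_nC_n$. For all $z\in C$ and all $n$, the scheme gives

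$$\|y_n-z\|\le\|x_n-z\|\quad\text{and}\quad\|x_n-u\|^2\le\|z-u\|^2+\delta_n^2.\tag{3.1}$$

The first of these implies $\|x_n-y_n\|\le2\|x_n-z\|$. Expanding $\|(x_n-z)+(z-u)\|^2$ in the second, we obtain

$$\frac14\|x_n-y_n\|^2\le\|x_n-z\|^2\le\delta_n^2+2\langle x_n-z,\,u-z\rangle\qquad(z\in C).\tag{3.2}$$

Taking $z=p$ in (3.1) gives $\|x_n-u\|\le d+\delta_n$ and $\|y_n-p\|\le\|x_n-p\|\le2d+\delta_n$. Thus both sequences are bounded, and (2.1) yields

$$f(y_n)-f(p)\le\frac{\|x_n-y_n\|\,(2d+\delta_n)}{\rho_n}.\tag{3.3}$$

From an arbitrary subsequence of $\{x_n\}$, extract a further subsequence $x_{n_i}\rightharpoonup w$. Each $C_k$ is weakly closed and contains $x_n$ for $n\ge k$, so $w\in C$. With $z=w$, the inner product in (3.2) tends to $0$ along $\{n_i\}$. Hence

$$\frac12\limsup_{i\to\infty}\|x_{n_i}-y_{n_i}\|\le\limsup_{i\to\infty}\|x_{n_i}-w\|\le\delta_0.\tag{3.4}$$

As the initial subsequence was arbitrary, this proves the first estimate. The second follows from it by (3.3).

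If $\delta_0=0$, then (3.4) shows that $x_{n_i}\to w$ and $y_{n_i}\to w$. The former gives $\|w-u\|\le d$. The latter gives $f(w)\le f(p)$, by (3.3) and lower semicontinuity. So $w$ is a point of $S$ nearest to $u$, that is, $w=p$. Every subsequence of $\{x_n\}$ thus has a further subsequence converging strongly to $p$, and hence $x_n\to p$. □

The smaller constant in the second estimate is only a matter of normalization. The calculation in [8] gives it too, if the factor $\frac12$ in the definition of the resolvent is retained.

## 4. Determining the best residual bound

We first show that the bound $\delta_0$ printed in [8] can fail.

**Example 4.1.** Let $e_0,e_1,e_2,\dots$ be an orthonormal sequence in an infinite-dimensional Hilbert space. Let $f(e_0)=0$ and $f=+\infty$ elsewhere, so that $J_\rho x=e_0$ for all $x$ and $\rho$. Take $u=0$ and $\delta_n=\rho_n=1$ for all $n\ge1$.

The choice $x_n=e_n$ obeys (1.1). Indeed, if $x_k=e_k$ for $1\le k<n$, then

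$$C_n=\{z\in H:\langle z,e_k\rangle\le\langle z,e_0\rangle\text{ for }1\le k<n\}.$$

This set contains both $0$ and $e_n$, and $\|u-e_n\|^2=1=d(u,C_n)^2+\delta_n^2$. For every $n\ge1$, however,

$$\|J_{\rho_n}x_n-x_n\|=\|e_0-e_n\|=\sqrt2=\sqrt2\,\delta_0.$$

This example is extremal.

**Theorem 4.2.** *Under the assumptions of Theorem 1.1,*

$$\limsup_{n\to\infty}\|J_{\rho_n}x_n-x_n\|\le\sqrt2\,\delta_0.$$

*If $H$ is infinite-dimensional, no constant smaller than $\sqrt2$ is valid for all admissible data.*

*Proof.* We keep the notation of Section 3. All limits below are taken along a subsequence on which $\|x_n-y_n\|$ tends to its upper limit, $x_n\rightharpoonup w$, $y_n\rightharpoonup y$, and $\rho_n\to\rho\in\,]0,+\infty]$. As before, $w\in C$ and $\limsup\|x_n-w\|\le\delta_0$.

Weak lower semicontinuity and (3.3) give $f(y)\le\liminf f(y_n)<+\infty$. It follows that

$$\liminf\rho_n(f(y_n)-f(y))\ge0.$$

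This is immediate if $\rho$ is finite. If $\rho=+\infty$, then (3.3) shows that $y\in S$, so every term is nonnegative. By (2.1), we conclude that $\liminf\langle x_n-y_n,y_n-y\rangle\ge0$.

In the identity

$$\langle x_n-w,y_n-w\rangle=\langle x_n-y_n,y_n-y\rangle+\|y_n-y\|^2+\langle y-w,\,(x_n-w)+(y_n-y)\rangle,$$

the last term tends to $0$. Hence $\liminf\langle x_n-w,y_n-w\rangle\ge0$. Since $\|y_n-w\|\le\|x_n-w\|$ by (3.1), we also have

$$\|x_n-y_n\|^2\le2\|x_n-w\|^2-2\langle x_n-w,y_n-w\rangle.$$

The upper limit of the right-hand side is at most $2\delta_0^2$, which proves the estimate. Its optimality follows from Example 4.1. □

The failure of the printed bound is confined to infinite dimensions. If $H$ is finite-dimensional, the subsequence $\{x_{n_i}\}$ in Section 3 converges strongly to $w$. The first inequality of (3.4) then gives $\|J_{\rho_n}x_n-x_n\|\to0$ for every bounded error sequence $\{\delta_n\}$.
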